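\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\str}{str}


\begin{document}
\title[Optimal adaptive stepsizes for RK]
{Optimal adaptive stepsizes for the randomized Kaczmarz method on inconsistent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

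\begin{abstract}
We determine the best mean-square convergence factor that the randomized Kaczmarz method can reach through the choice of its stepsizes. Zeng, Han, Su and Xie obtained the factor $1-\sigma_{\min}^4(A)/(\|A\|_2^2\|A\|_F^2)$ for inconsistent systems with a stepsize that is linear in the residual. We show that another linear function of the residual gives the factor $1-\mu$, where $\mu$ is the strength of the rows of $A$ weighted by their sampling probabilities, and that no adaptive rule does better. The number $\mu$ depends only on these probabilities and on which sets of rows are linearly dependent. It is at least $\sigma_{\min}^2(A)/\|A\|_F^2$ under the usual sampling, and it equals $1/\rank(A)$ under leverage score sampling. We also find the optimal factor for each individual right-hand side, and extend the lower bound to methods with momentum or variance reduction.
\end{abstract}

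\maketitle

\section{Introduction}

The linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
and its least-squares version lie at the core of many computations in imaging and data fitting. The \emph{Kaczmarz} method \cite{Kac} treats \eqref{system} one equation at a time, moving the iterate along a single row of $A$ in each step.

Strohmer and Vershynin \cite{SV} drew the rows with probabilities proportional to their squared norms. They proved that on consistent systems the mean squared error of this \emph{randomized Kaczmarz} (RK) method contracts by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$ per step. Variants with momentum \cite{LW,LR} and with blocks of rows \cite{DNRY} followed. On an inconsistent system, however, RK is only guaranteed to reach a neighborhood of the least-squares solution \cite{Nee}.

Suitable stepsizes remove this obstruction. Decreasing schedules give errors of order $1/k$ \cite{MM,Whi}. The \emph{randomized extended Kaczmarz} (REK) method \cite{ZF,Du} takes its stepsizes from an auxiliary column iteration and recovers the factor of the consistent case. Zeng, Han, Su and Xie \cite{ZHSX} proposed \emph{RK with adaptive stepsizes} (RKAS), which minimizes the residual along the sampled row, and proved the factor $1-\sigma_{\min}^4(A)/(\|A\|_2^2\|A\|_F^2)$. More recently, Xie, Qi and Han \cite{XQH} obtained linear and accelerated rates from row access alone by variance reduction. All these guarantees deteriorate as $\sigma_{\min}(A)\to0$. It is therefore natural to ask how fast RK can be made by its stepsizes, and whether the singular values have to enter at all.

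In this paper we answer both questions. Let $a_i$ be the $i$-th row of $A$, written as a column, and let it be drawn with probability $p_i$. We prove that the optimal factor over all stepsize rules is exactly $1-\mu$, where
\begin{equation}\label{mu}
\mu=\min_{V\subsetneq\operatorname{Range}(A^\top)}\ \frac{\sum_{i:\,a_i\notin V}p_i}{\rank(A)-\dim V}
\end{equation}
and $V$ runs over subspaces. A single rule of the same form as RKAS attains this factor, and it is also optimal for every individual right-hand side (Theorem~\ref{thm-main}). For the sampling used in \cite{SV,ZF,ZHSX},
\[
\frac{\sigma_{\min}^4(A)}{\|A\|_2^2\|A\|_F^2}\le\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\le\mu\le\frac1{\rank(A)} .
\]
The middle inequality is strict except in a degenerate case, and the ratio of its two sides is unbounded. We also embed RKAS in a family of pseudoinverse-free methods whose factors tend to $1-\mu$ (Corollary~\ref{cor-look}), and we show that neither prescribed momentum nor the variance reduction of \cite{XQH} can beat $1-\mu$ (Section~\ref{sec-rel}). These are results about iteration counts. Our rules cost as much per iteration as RKAS, but setting them up is no cheaper than a direct solution of \eqref{system} (Remark~\ref{rem-cost}).

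The proofs combine known tools. The number \eqref{mu} is the \emph{strength} of a weighted matroid, and we use its principal partition \cite{Cun,CGHL} together with the radial isotropic position of Forster \cite{For} and Barthe \cite{Bar}. Line searches in a fixed weighted norm are sketch-and-project steps, whose one-step factor is at least $1-1/n$ \cite{GR}. The closest argument that we know of is due to Arya, Chiu and Ranade \cite{ACR}. They use weighted norms to study a control system whose input direction is drawn uniformly from a sphere. To our knowledge, the optimal factor for a general matrix has not been identified before.

Section~2 fixes the setting and collects two lemmas. Section~3 presents the optimal stepsizes and their analysis. Section~4 works out three examples, and Section~5 closes with open questions.

\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $a_i=A_{i,:}^\top$, $H=A^\top A$, $\cR=\operatorname{Range}(A^\top)$ and $d=\rank(A)$. We assume that no row is zero and that $d\ge2$; for $d=1$, RKAS terminates in one step. The smallest nonzero singular value of $A$ is $\sigma_{\min}$, and $\kappa=\|A\|_2/\sigma_{\min}$. The \emph{leverage scores} $\ell_i=a_i^\top H^\dagger a_i$ lie in $(0,1]$ and sum to $d$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_B^2=x^\top Bx$ for a positive semidefinite matrix $B$.

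The target is the minimum norm least-squares solution $x_*=A^\dagger b$. For an iterate $x^k$ we put $e^k=x^k-x_*$ and $r^k=Ax^k-b$. The letters $c$ and $C$ denote positive constants that depend only on $A$ and the sampling probabilities. They may change from line to line.

\subsection{Stepsize rules and the RKAS method}
Fix probabilities $p_1,\dots,p_m>0$, and let $i_0,i_1,\dots$ be independent indices with this law. We study the iteration
\begin{equation}\label{rk}
x^0=0,\qquad x^{k+1}=x^k-\alpha_ka_{i_k}.
\end{equation}

\begin{definition}
A \emph{stepsize rule} is a sequence $(\alpha_k)$ in which $\alpha_k$ is a measurable function of $i_0,\dots,i_k$ and of an auxiliary random variable $\omega$ that is independent of all the indices. These functions may depend on $A$, $b$ and $p$ in any way.
\end{definition}

Let $\cF_k$ be generated by $\omega,i_0,\dots,i_{k-1}$. For every rule, $e^k$ lies in $\cR$ and is $\cF_k$-measurable, while $i_k$ is independent of $\cF_k$. Decreasing schedules and REK are stepsize rules. So is RKAS, which takes
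\begin{equation}\label{rkas}
\alpha_k=\frac{\langle Aa_{i_k},r^k\rangle}{\|Aa_{i_k}\|^2}.
\end{equation}
We call the choice $p_i=\|a_i\|^2/\|A\|_F^2$ \emph{standard sampling}.

\begin{theorem}[\cite{ZHSX}, Theorem 3.1]\label{thm-old}
Under standard sampling, the rule \eqref{rkas} satisfies, for every $b$,
\[
\E\|Ax^k-Ax_*\|^2\le\left(1-\frac{\sigma_{\min}^4}{\|A\|_2^2\|A\|_F^2}\right)^k\|Ax^0-Ax_*\|^2 .
\]
\end{theorem}

\subsection{The strength of the rows}
For a subspace $V\subseteq\cR$, let $p(V)=\sum_{i:\,a_i\in V}p_i$. For a nonzero subspace $U\subseteq\cR$ and a nonzero vector $x\in\cR$, define
\[
\str(U)=\min_{V\subsetneq U}\frac{p(U)-p(V)}{\dim U-\dim V},\qquad
\mu(x)=\max_{U\ni x}\str(U).
\]
The extrema run over subspaces of $\cR$, and they are attained because only finitely many values occur. The number in \eqref{mu} is $\mu=\str(\cR)$. In that minimum it suffices to consider subspaces spanned by rows. Hence $\mu$ depends only on $p$ and on which sets of rows are dependent.

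The first lemma is a form of the principal partition; see \cite{CGHL}.

\begin{lemma}\label{lem-flag}
There are subspaces $\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_q=\cR$ and numbers $1>\mu_1\ge\dots\ge\mu_q>0$ with the following properties for $j\in[q]$.
\begin{enumerate}[\rm(i)]
\item If $F_{j-1}\subseteq U\subseteq\cR$, then $p(U)-p(F_{j-1})\le\mu_j(\dim U-\dim F_{j-1})$. Equality holds for $U=F_j$, and the inequality is strict for $F_{j-1}\subsetneq U\subsetneq F_j$.
\item If $x\in F_j\setminus F_{j-1}$, then $\mu(x)=\mu_j$. Moreover, $\mu=\mu_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $F_{j-1}\ne\cR$, let $\mu_j$ be the maximum of
\[
\frac{p(U)-p(F_{j-1})}{\dim U-\dim F_{j-1}}\qquad\text{over }F_{j-1}\subsetneq U\subseteq\cR,
\]
and let $F_j$ be a maximizer of least dimension. This gives (i). We have $\mu_j>0$ because the rows span $\cR$, and $\mu_1<1$ because they do not all lie on one line. Put $d_j=\dim F_j-\dim F_{j-1}$. Taking $U=F_{j+1}$ in (i) gives $\mu_jd_j+\mu_{j+1}d_{j+1}\le\mu_j(d_j+d_{j+1})$, so $\mu_{j+1}\le\mu_j$.

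Let $W\subseteq\cR$ be a subspace. A row in $W\setminus F_{j-1}$ lies in $(W+F_{j-1})\setminus F_{j-1}$, so (i) with $U=W+F_{j-1}$ yields
\begin{equation}\label{slope}
p(W)-p(W\cap F_{j-1})\le\mu_j\bigl(\dim W-\dim(W\cap F_{j-1})\bigr).
\end{equation}
Let $x\in F_j\setminus F_{j-1}$. If $W$ contains $x$, then $W\cap F_{j-1}\subsetneq W$, and \eqref{slope} shows that $\str(W)\le\mu_j$. Conversely, let $V\subsetneq F_j$, and put $n_t=\dim(V\cap F_t)-\dim(V\cap F_{t-1})\le d_t$. Apply \eqref{slope} with index $t$ to $W=V\cap F_t$ and sum over $t\le j$. This gives $p(V)\le\sum_{t\le j}\mu_tn_t$, and hence
\[
p(F_j)-p(V)\ge\sum_{t\le j}\mu_t(d_t-n_t)\ge\mu_j(\dim F_j-\dim V).
\]
Thus $\mu(x)=\str(F_j)=\mu_j$. The case $j=q$ gives $\mu=\mu_q$.
\end{proof}

We fix such a chain and keep the notation $d_j$. Let $\cI_j=\{i:a_i\in F_j\setminus F_{j-1}\}$; these sets partition $[m]$. Let $Q_j\in\R^{d_j\times n}$ have as its rows an orthonormal basis of $F_j\cap F_{j-1}^\perp$. The second lemma is the theorem of Forster and Barthe \cite{For,Bar} applied to each layer. We include the standard proof for completeness.

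\begin{lemma}\label{lem-iso}
For each $j\in[q]$ there is an invertible matrix $T_j$ such that, with $L_j=T_jQ_j$ and $u_i=L_ja_i/\|L_ja_i\|$ for $i\in\cI_j$,
\begin{equation}\label{iso}
\sum_{i\in\cI_j}p_iu_iu_i^\top=\mu_jI .
\end{equation}
\end{lemma}

\begin{proof}
Write $D=d_j$ and $v_i=Q_ja_i\ne0$ for $i\in\cI_j$. For a subspace $S\subseteq\R^D$, let $\nu(S)$ be the sum of $p_i$ over the $i\in\cI_j$ with $v_i\in S$. Lemma~\ref{lem-flag}(i) with $U=F_{j-1}+Q_j^\top S$ shows that $\nu(\R^D)=\mu_jD$, and that $\nu(S)<\mu_j\dim S$ for every proper nonzero $S$.

We claim that $\phi(P)=\sum_{i\in\cI_j}p_i\log(v_i^\top Pv_i)$ attains its minimum over the positive definite matrices $P$ with $\det P=1$. Take a minimizing sequence, and denote the eigenvalues of its general term $P$ by $\beta_1\le\dots\le\beta_D$. After passing to a subsequence, the corresponding orthonormal eigenvectors converge to $z_1,\dots,z_D$. Let $S_t=\operatorname{Span}\{z_1,\dots,z_t\}$ and $S_0=\{0\}$. If $v_i\in S_t\setminus S_{t-1}$, then $\langle v_i,z_t\rangle\ne0$, so eventually $v_i^\top Pv_i\ge\frac12\langle v_i,z_t\rangle^2\beta_t$. Since $\sum_t\log\beta_t=0$, summation by parts gives
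\[
\phi(P)\ge\sum_{t=1}^D\bigl(\nu(S_t)-\nu(S_{t-1})-\mu_j\bigr)\log\beta_t-O(1)
=\sum_{t=1}^{D-1}\bigl(\mu_jt-\nu(S_t)\bigr)\log\frac{\beta_{t+1}}{\beta_t}-O(1).
\]
The coefficients in the last sum are positive, so $\beta_D/\beta_1$ stays bounded. The sequence therefore has a positive definite limit point, which proves the claim.

At a minimizer, $\sum_{i\in\cI_j}p_iv_iv_i^\top/(v_i^\top Pv_i)=\theta P^{-1}$ for some multiplier $\theta$. Put $T_j=P^{1/2}$ and multiply by $T_j$ on both sides. This gives $\sum_{i\in\cI_j}p_iu_iu_i^\top=\theta I$, and taking traces shows that $\theta=\mu_j$.
\end{proof}

By construction, $L_j$ vanishes on $F_{j-1}$, and
\begin{equation}\label{equiv}
c\|Ax\|^2\le\sum_{j=1}^q\|L_jx\|^2\le C\|Ax\|^2\quad(x\in\cR),\qquad
\|L_jx\|\ge c\dist(x,F_{j-1})\quad(x\in F_j).
\end{equation}

\section{Optimal adaptive stepsizes for RK}

RKAS makes the very next residual as small as possible. We begin with a method that instead plans $K$ steps ahead. Let $g_i=Aa_i$ be the $i$-th column of $AA^\top$, and define symmetric $m\times m$ matrices by
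\begin{equation}\label{riccati}
M_0=I,\qquad M_{t+1}=M_t-\sum_{i=1}^mp_i\frac{M_tg_ig_i^\top M_t}{g_i^\top M_tg_i}.
\end{equation}
Algorithm~\ref{alg} states the method. It uses neither a pseudoinverse nor spectral information, and for $K=1$ it is RKAS.

\begin{algorithm}[htpb]
\caption{RKAS with look-ahead $K$}\label{alg}
\begin{algorithmic}
\Require $A$, $b$, probabilities $p_i$, an integer $K\ge1$, $k=0$, $x^0=0$, $r^0=-b$.
\begin{enumerate}
\item[1:] Compute $M_0,\dots,M_{K-1}$ from \eqref{riccati}.
\item[2:] Draw $i_k$ with $\Pr(i_k=i)=p_i$, and put $t=K-1-(k\bmod K)$.
\item[3:] Set
\[
\alpha_k=\frac{\langle M_tg_{i_k},r^k\rangle}{\langle M_tg_{i_k},g_{i_k}\rangle},\qquad
x^{k+1}=x^k-\alpha_ka_{i_k},\qquad r^{k+1}=r^k-\alpha_kg_{i_k}.
\]
\item[4:] Increase $k$ by one. Unless a stopping test is met, repeat from Step 2.
\end{enumerate}
\Ensure The last iterate.
\end{algorithmic}
\end{algorithm}

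\subsection{A geometric interpretation}
If $B$ is positive semidefinite and $a^\top Ba>0$, then
\begin{equation}\label{line}
\min_{\alpha\in\R}\|e-\alpha a\|_B^2=\|e\|_B^2-\frac{(a^\top Be)^2}{a^\top Ba},
\qquad\text{attained at }\alpha=\frac{a^\top Be}{a^\top Ba}.
\end{equation}
Put $B_t=A^\top M_tA$, so that $B_0=H$. The next lemma shows that Step~3 projects $x_*$ onto the line $x^k+\operatorname{Span}\{a_{i_k}\}$ in the norm $\|\cdot\|_{B_t}$. The square of this norm is the least expected error that can be reached in the $t$ remaining steps. The argument is the usual dynamic programming for linear-quadratic control \cite{Ber}.

\begin{lemma}\label{lem-dp}
The recursion \eqref{riccati} is well defined, and each $B_t$ is positive definite on $\cR$. Every stepsize rule satisfies $\E\|Ae^K\|^2\ge\|x_*\|_{B_K}^2$. Algorithm~\ref{alg} attains this bound. More generally, it satisfies
\begin{equation}\label{cycle}
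\E\bigl[\|Ae^{k+K}\|^2\mid\cF_k\bigr]=\|e^k\|_{B_K}^2\qquad\text{whenever $K$ divides $k$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $B_t$ is positive definite on $\cR$. Then $g_i^\top M_tg_i=a_i^\top B_ta_i>0$, and \eqref{riccati} and \eqref{line} give
\begin{equation}\label{bellman}
\|e\|_{B_{t+1}}^2=\sum_{i=1}^mp_i\min_\alpha\|e-\alpha a_i\|_{B_t}^2 .
\end{equation}
For $e\in\cR$ this vanishes only if $e$ is a multiple of every row, which forces $e=0$ because $d\ge2$. The first assertion follows by induction.

By \eqref{bellman}, every rule satisfies
\begin{equation}\label{onestep}
\E\bigl[\|e^{k+1}\|_{B_t}^2\mid\cF_k\bigr]\ge\|e^k\|_{B_{t+1}}^2,
\end{equation}
with equality if $\alpha_k=a_{i_k}^\top B_te^k/(a_{i_k}^\top B_ta_{i_k})$. Chaining \eqref{onestep} for $t=0,\dots,K-1$ with $k=K-1-t$ gives the lower bound.

The vector $z=Ax_*-b$ satisfies $A^\top z=0$. Hence $g_i^\top z=0$ for all $i$, and $M_tz=z$ by induction on $t$. Since $r^k=Ae^k+z$, we get $\langle M_tg_i,r^k\rangle=a_i^\top B_te^k$. So Step~3 gives equality in \eqref{onestep}, and \eqref{cycle} follows.
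\end{proof}

\subsection{Convergence analysis}
The main result identifies the optimal factor, and shows that a rule independent of $k$ and $b$ attains it. For $J\in[q]$, let $h_J$ be the number of indices $j\le J$ with $\mu_j=\mu_J$.

\begin{theorem}\label{thm-main}
There are vectors $w_1,\dots,w_m\in\R^m$ and constants $c,C>0$, all depending only on $A$ and $p$, with the following properties. Let $b$ be any right-hand side with $x_*\ne0$, and let $J$ be the index with $x_*\in F_J\setminus F_{J-1}$.
\begin{enumerate}[\rm(a)]
\item The rule $\alpha_k=\langle w_{i_k},r^k\rangle$ satisfies, for all $k\ge0$,
\[
\E\|Ax^k-Ax_*\|^2\le C(k+1)^{2h_J-2}\bigl(1-\mu(x_*)\bigr)^k\|Ax^0-Ax_*\|^2 .
\]
\item Every stepsize rule satisfies, for all $k\ge0$,
\[
\E\|Ax^k-Ax_*\|^2\ge c(k+1)^{-2(q-J)}\bigl(1-\mu(x_*)\bigr)^k\dist(x_*,F_{J-1})^2 .
\]
\end{enumerate}
In particular, for the rule in {\rm(a)},
\[
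\lim_{k\to\infty}\bigl(\E\|Ax^k-Ax_*\|^2\bigr)^{1/k}=1-\mu(x_*)\le1-\mu,
\]
and no rule has a smaller lower limit. For all $b$ outside a proper subspace of $\R^m$ we have $J=q$ and $\mu(x_*)=\mu$.
\end{theorem}

\begin{proof}
Recall from Lemma~\ref{lem-flag} that $\mu(x_*)=\mu_J\ge\mu_q=\mu$.

(a) For $i\in\cI_t$ define
\[
w_i=\frac{(A^\dagger)^\top L_t^\top L_ta_i}{\|L_ta_i\|^2}.
\]
Put $y_j^k=L_je^k$. Since $x^k\in\cR$, we have $A^\dagger r^k=e^k$. Therefore
\begin{equation}\label{alpha}
\alpha_k=\frac{\langle u_{i_k},y_t^k\rangle}{\|L_ta_{i_k}\|}\qquad\text{if }i_k\in\cI_t .
\end{equation}
We first check that $e^k\in F_J$ for all $k$. This holds for $e^0=-x_*$. Suppose that $e^k\in F_J$ and $i_k\in\cI_t$. If $t\le J$, the step is along a vector of $F_J$. If $t>J$, then $y_t^k=0$, and the stepsize is zero.

Fix $j\le J$, let $i_k\in\cI_t$, and consider $y_j^{k+1}=y_j^k-\alpha_kL_ja_{i_k}$. There are three cases.
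\begin{itemize}
\item If $t<j$, then $L_ja_{i_k}=0$. If $t>J$, then $\alpha_k=0$. In both situations $y_j^{k+1}=y_j^k$.
\item If $t=j$, then $y_j^{k+1}=(I-u_{i_k}u_{i_k}^\top)y_j^k$ by \eqref{alpha}.
\item If $j<t\le J$, then $\|y_j^{k+1}-y_j^k\|\le\Gamma\|y_t^k\|$, where $\Gamma$ is the largest of the ratios $\|L_{j'}a_i\|/\|L_{t'}a_i\|$ over $j',t'\in[q]$ and $i\in\cI_{t'}$.
\end{itemize}
Let $\tilde y_j^k$ equal $(I-u_{i_k}u_{i_k}^\top)y_j^k$ if $i_k\in\cI_j$, and $y_j^k$ otherwise. By \eqref{iso} and the three cases,
\[
\E\bigl[\|\tilde y_j^k\|^2\mid\cF_k\bigr]=(1-\mu_j)\|y_j^k\|^2,\qquad
\|y_j^{k+1}\|\le\|\tilde y_j^k\|+\Gamma\sum_{j<t\le J}\|y_t^k\| .
\]
With $\eta_j^k=(\E\|y_j^k\|^2)^{1/2}$, Minkowski's inequality gives
\[
\eta_j^{k+1}\le\sqrt{1-\mu_j}\;\eta_j^k+\Gamma\sum_{j<t\le J}\eta_t^k\qquad(j\le J).
\]
Thus $\eta^k\le\Lambda^k\eta^0$ entrywise, where $\Lambda$ is a nonnegative upper triangular $J\times J$ matrix with diagonal entries $\sqrt{1-\mu_j}$. Its largest eigenvalue $\sqrt{1-\mu_J}$ is positive and has algebraic multiplicity $h_J$. The Jordan form gives $\|\Lambda^k\|_2\le C(k+1)^{h_J-1}(1-\mu_J)^{k/2}$. Since $y_j^k=0$ for $j>J$, part (a) follows from \eqref{equiv}.

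(b) For $\tau\ge1$ define the linear map
\[
S_\tau x=\bigl(L_Jx,\ \tau L_{J+1}x,\ \dots,\ \tau^{q-J}L_qx\bigr).
\]
If $i\in\cI_j$ with $j<J$, then $S_\tau a_i=0$. Let $i\in\cI_j$ with $j\ge J$, and let $\hat u_i$ be the vector that has $u_i$ in the block belonging to $L_j$ and zeros elsewhere. The later blocks of $S_\tau a_i$ vanish, and the earlier ones carry smaller powers of $\tau$. Hence the unit vector $\hat v_i=S_\tau a_i/\|S_\tau a_i\|$ satisfies $\|\hat v_i-\hat u_i\|\le C/\tau$. By \eqref{iso},
\[
\sum_{j\ge J}\sum_{i\in\cI_j}p_i\hat u_i\hat u_i^\top=\diag(\mu_JI,\dots,\mu_qI)\preceq\mu_JI .
\]
So there is a constant $C_1$, depending only on $A$ and $p$, such that
\[
\sum_{j\ge J}\sum_{i\in\cI_j}p_i\hat v_i\hat v_i^\top\preceq\Bigl(\mu_J+\frac{C_1}{\tau}\Bigr)I\qquad(\tau\ge1).
\]
Now take any rule and any step $s$. If $S_\tau a_{i_s}=0$, then $S_\tau e^{s+1}=S_\tau e^s$. Otherwise \eqref{line} gives
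$\|S_\tau e^{s+1}\|^2\ge\|S_\tau e^s\|^2-\langle\hat v_{i_s},S_\tau e^s\rangle^2$, whatever the stepsize. Since $i_s$ is independent of $\cF_s$,
\begin{equation}\label{lower}
\E\bigl[\|S_\tau e^{s+1}\|^2\mid\cF_s\bigr]\ge\Bigl(1-\mu_J-\frac{C_1}{\tau}\Bigr)\|S_\tau e^s\|^2 .
\end{equation}
Given $k$, choose $\tau=(k+1)\max\{1,2C_1/(1-\mu_J)\}$. The factor in \eqref{lower} is then at least $(1-\mu_J)\bigl(1-\frac1{2(k+1)}\bigr)$. Also $\|S_\tau e^0\|=\|L_Jx_*\|$, because $x_*\in F_J$. Applying \eqref{lower} for $s=0,\dots,k-1$ and using Bernoulli's inequality, we obtain
\[
\E\|S_\tau e^k\|^2\ge\tfrac12(1-\mu_J)^k\|L_Jx_*\|^2 .
\]
By \eqref{equiv}, $\|S_\tau e^k\|\le C\tau^{q-J}\|Ae^k\|$ and $\|L_Jx_*\|\ge c\dist(x_*,F_{J-1})$. This proves (b).

The limit follows from (a) and (b). Finally, $\{b:A^\dagger b\in F_{q-1}\}$ is a proper subspace, since $A^\dagger$ maps onto $\cR$.
\end{proof}

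For Algorithm~\ref{alg} we obtain a bound of exactly the form of Theorem~\ref{thm-old}, with no leading constant. Define
\[
\rho_K=\max_{0\ne x\in\cR}\left(\frac{\|x\|_{B_K}^2}{\|Ax\|^2}\right)^{1/K}.
\]

\begin{corollary}\label{cor-look}
For every $b$ and every multiple $k$ of $K$, Algorithm~\ref{alg} satisfies
\[
\E\|Ax^k-Ax_*\|^2\le\rho_K^k\,\|Ax^0-Ax_*\|^2 .
\]
Moreover,
\[
1-\mu\le\rho_K\le\min\Bigl\{\rho_1,\ \bigl(C(K+1)^{2h_q-2}\bigr)^{1/K}(1-\mu)\Bigr\},
\]
so $\rho_K\to1-\mu$ as $K\to\infty$. Under standard sampling, $\rho_1\le1-\sigma_{\min}^4/(\|A\|_2^2\|A\|_F^2)$.
\end{corollary}

\begin{proof}
The error bound follows from \eqref{cycle}. Comparing it with Theorem~\ref{thm-main}(b) for $J=q$ and letting $k\to\infty$ gives $\rho_K\ge1-\mu$.

Every $x\in\cR$ is the solution $x_*$ for $b=Ax$. By Lemma~\ref{lem-dp}, $\|x\|_{B_K}^2$ is at most the expected error of any rule after $K$ steps on this system. Comparison with RKAS gives $\rho_K\le\rho_1$. Comparison with Theorem~\ref{thm-main}(a) gives the other upper bound: if $\mu_J=\mu$, then $h_J\le h_q$, and if $\mu_J>\mu$, the exponential gap absorbs the power of $K+1$. The last assertion is Theorem~\ref{thm-old} with $k=1$.
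\end{proof}

The constants in Theorem~\ref{thm-main} can be large when some rows are nearly dependent. The next result has explicit constants, and it locates $\mu$.

\begin{corollary}\label{cor-explicit}
Let $\gamma=\min_ip_i/\ell_i$. The rule $\alpha_k=\langle(A^\dagger)^\top H^\dagger a_{i_k},r^k\rangle/\ell_{i_k}$ satisfies
\begin{equation}\label{explicit}
\E\|Ax^k-Ax_*\|^2\le\kappa^4(1-\gamma)^k\|Ax^0-Ax_*\|^2 .
\end{equation}
Consequently $\rho_K\le\kappa^{4/K}(1-\gamma)$ and $\min_ip_i\le\gamma\le\mu\le1/d$. In addition, the following hold.
\begin{enumerate}[\rm(i)]
\item Under standard sampling, $\gamma\ge\sigma_{\min}^2/\|A\|_F^2$. The equality $\mu=\sigma_{\min}^2/\|A\|_F^2$ holds only if there is a subspace $V\subsetneq\cR$ such that every row lies in $V$ or in $V^\perp$, and $Hx=\sigma_{\min}^2x$ on $\cR\cap V^\perp$.
\item If $p_i=\ell_i/d$, then $\gamma=\mu=1/d$. Thus, for every matrix, the best factor over all sampling probabilities and all stepsize rules is $1-1/d$.
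\item If any $d$ rows are linearly independent and $\max_ip_i\le1/d$, then $\mu=1/d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $A^\dagger r^k=e^k$, the rule is the line search \eqref{line} with $B=H^\dagger$. Using $\sum_ia_ia_i^\top=H$, we get
\[
\E\bigl[\|e^{k+1}\|_{H^\dagger}^2\mid\cF_k\bigr]
=\|e^k\|_{H^\dagger}^2-\sum_{i=1}^m\frac{p_i}{\ell_i}(a_i^\top H^\dagger e^k)^2\le(1-\gamma)\|e^k\|_{H^\dagger}^2 .
\]
On $\cR$ we have $\sigma_{\min}^4\|e\|_{H^\dagger}^2\le\|Ae\|^2\le\|A\|_2^4\|e\|_{H^\dagger}^2$, and \eqref{explicit} follows. Lemma~\ref{lem-dp} then bounds $\rho_K$, and letting $K\to\infty$ gives $\gamma\le\mu$. The choice $V=\{0\}$ in \eqref{mu} gives $\mu\le1/d$, and $\ell_i\le1$ gives $\gamma\ge\min_ip_i$. Part (ii) is now immediate.

The first claim in (i) follows from $\ell_i\le\|a_i\|^2/\sigma_{\min}^2$. For the second, let $V$ attain the minimum in \eqref{mu}, and let $\Pi$ be the orthogonal projector onto $\cR\cap V^\perp$. Then
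\[
\mu(d-\dim V)\|A\|_F^2=\sum_{i:\,a_i\notin V}\|a_i\|^2\ge\sum_{i=1}^m\|\Pi a_i\|^2=\operatorname{tr}(\Pi H)\ge\sigma_{\min}^2(d-\dim V).
\]
Equality in these two inequalities gives the two stated conditions.

In (iii), a subspace $V\subsetneq\cR$ contains at most $\dim V$ rows. Hence $1-p(V)\ge(d-\dim V)/d$.
\end{proof}

\begin{remark}
On $\cR$ we have $\sigma_{\min}\|e\|\le\|Ae\|\le\|A\|_2\|e\|$, so the same factors govern $\E\|x^k-A^\dagger b\|^2$. A nonzero starting point $x^0$ is handled by replacing $b$ with $b-Ax^0$.
\end{remark}

\begin{remark}
To reduce $\E\|Ax^k-Ax_*\|^2$ by a factor $\varepsilon$, Theorem~\ref{thm-old} asks for about $\|A\|_2^2\|A\|_F^2\sigma_{\min}^{-4}\log(1/\varepsilon)\ge d\kappa^2\log(1/\varepsilon)$ steps. With leverage score sampling, \eqref{explicit} shows that $\lceil d\log(\kappa^4/\varepsilon)\rceil$ steps suffice. Preconditioned RK reaches a similar count on consistent systems by moving along $H^\dagger a_i$ instead of $a_i$; see, for example, \cite[Appendix A.2]{GM}. The rule of Corollary~\ref{cor-explicit} keeps the direction $a_i$, and its error matrices are the transposes of the preconditioned ones. It can also be viewed as a Kaczmarz method with mismatched adjoint \cite{LRS}.
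\end{remark}

\begin{remark}\label{rem-cost}
Each rule above has the form $\alpha_k=\langle w,r^k\rangle$ with a vector $w$ that does not depend on $b$. Once these vectors and $AA^\top$ are stored, a step costs $O(m+n)$ flops, as in RKAS. The set-up of Corollary~\ref{cor-explicit} costs $O(m^2n)$ flops, the same order as forming $AA^\top$ for a dense matrix, but it involves $A^\dagger$. Theorem~\ref{thm-main}(a) also needs the matrices $L_j$. Algorithm~\ref{alg} needs neither, at the price of $O(K)$ matrix products and $K$ stored matrices. We do not claim that these rules lower the total flop count for least squares.
\end{remark}

\subsection{The relationship with REK and accelerated methods}\label{sec-rel}
REK is a stepsize rule, with its column indices as the auxiliary variable $\omega$. So Lemma~\ref{lem-dp} and Theorem~\ref{thm-main}(b) apply to it directly. Methods with momentum, averaging or variance reduction do not move along a single row, but a change of variables reduces them to \eqref{rk}. Changes of this kind are used in \cite{LS} to implement accelerated methods cheaply.

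Consider a method that stores $N$ vectors as the columns of $X^k\in\R^{n\times N}$ and updates them by
\begin{equation}\label{memory}
X^{k+1}=X^k\Theta_k+a_{i_k}(\xi^k)^\top .
\end{equation}
Here $X^0$ and $\Theta_k\in\R^{N\times N}$ are deterministic, the columns of $X^0$ lie in $\cR$, and $\xi^k\in\R^N$ is any measurable function of $\omega,i_0,\dots,i_k$. After $K$ steps the method returns $\hat x^K=X^Kf$ for a deterministic $f\in\R^N$. Let $\bar x^K=X^0\Theta_0\cdots\Theta_{K-1}f$ be the output obtained when all $\xi^k$ vanish.

\begin{proposition}\label{prop-memory}
Every method of the form \eqref{memory} satisfies
\[
\E\|A\hat x^K-Ax_*\|^2\ge\|x_*-\bar x^K\|_{B_K}^2\ge c(1-\mu)^K\dist(x_*-\bar x^K,F_{q-1})^2 .
\]
In particular, if $X^0=0$, then for every $b$ its expected error after $K$ steps is at least that of Algorithm~\ref{alg}.
\end{proposition}

\begin{proof}
For $0\le k\le K$ put $z^k=X^k\Theta_k\cdots\Theta_{K-1}f-\bar x^K$, where an empty product is the identity. Then $z^0=0$, $z^K=\hat x^K-\bar x^K$, and
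\[
z^{k+1}=z^k+\bigl((\xi^k)^\top\Theta_{k+1}\cdots\Theta_{K-1}f\bigr)a_{i_k}.
\]
So $(z^k)$ is generated by a stepsize rule. The right-hand side $b-A\bar x^K$ has the pseudoinverse solution $x_*-\bar x^K$, and Lemma~\ref{lem-dp} for this right-hand side gives the first inequality. The second is trivial if $x_*-\bar x^K\in F_{q-1}$. Otherwise it is Theorem~\ref{thm-main}(b) with $J=q$, applied to Algorithm~\ref{alg}.
\end{proof}

The case $X^0=0$ covers accelerated RK \cite{LW}, heavy ball RK with prescribed momentum \cite{LR} and tail averaging \cite{EGW}, started from zero. It also covers their combinations with the column iteration of REK.

With one row per step, the two variance-reduced methods of \cite{XQH} have the form \eqref{memory}, and one column of $X^0$ equals $-A^\top b$. When the $\xi^k$ vanish, each of their updates adds a fixed positive multiple of $A^\top b$ to a convex combination of earlier iterates. Hence $\bar x^K=\zeta_KA^\top b$ with $\zeta_K\to\infty$. If $x_*\notin F_{q-1}$, the distance in Proposition~\ref{prop-memory} is then constant or tends to infinity, so neither method has a factor below $1-\mu$. The factors proved in \cite[Theorems 3.2 and 4.1]{XQH} are at least $1-\min_ip_i$. This is at least $1-1/m$, whereas $1-\mu$ can be $1-1/d$.

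The lower bound does not cover block or greedy row selection, preconditioned or column directions as in \cite{GM,ZCHX}, or momentum coefficients that depend on the sampled rows.

\section{Examples}
In place of numerical experiments, we give three examples that can be computed by hand. All of them use standard sampling.

\subsection{Differences on a cycle}
Let $m=n\ge3$ and $(Ax)_i=x_{i+1}-x_i$, with indices modulo $n$. The system is inconsistent unless $\sum_ib_i=0$. Here $d=n-1$, $p_i=1/n$, $\sigma_{\min}=2\sin(\pi/n)$ and $\kappa\le n/2$. By symmetry $\ell_i=d/n$, so $\gamma=\mu=1/(n-1)$. Table~\ref{tab} compares the factors.

\begin{table}[htpb]
\caption{Convergence factors for differences on a cycle.}\label{tab}
\centering
\begin{tabular}{l|c}
\hline
Method & Factor\\
\hline
RKAS \cite{ZHSX} & $1-\Theta(n^{-5})$\\
REK \cite{Du} & $1-\Theta(n^{-3})$\\
Accelerated RK, consistent case \cite{LW} & $1-\Theta(n^{-2})$\\
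Optimal stepsizes (Corollary~\ref{cor-explicit}) & $1-1/(n-1)$\\
\hline
\end{tabular}
\end{table}

The first line of the table is the true behavior of RKAS. Indeed, $\|g_i\|^2=6$ for all $i$, so RKAS satisfies $\E e^{k+1}=(I-H^2/(6n))\E e^k$. If $x_*$ is a right singular vector for $\sigma_{\min}$, Jensen's inequality gives
\[
\E\|Ae^k\|^2\ge\Bigl(1-\frac{\sigma_{\min}^4}{6n}\Bigr)^{2k}\|Ae^0\|^2 .
\]
RKAS thus needs $\Omega(n^5)$ steps to halve the error. By \eqref{explicit}, $O(n\log n)$ steps along the same random rows suffice.

\subsection{Trigonometric fitting}
Let $n=2N+1\le m$ with $N\ge1$, and let $t_1,\dots,t_m\in[0,1)$ be distinct. Let $a_i$ list the values at $t_i$ of the functions $1$, $\cos(2\pi jt)$ and $\sin(2\pi jt)$ for $j\in[N]$. The rows have equal norms. Any $n$ of them are independent, because a nonzero trigonometric polynomial of degree at most $N$ has at most $2N$ zeros in $[0,1)$. By Corollary~\ref{cor-explicit}(iii), the optimal factor is $1-1/n$ for every choice of nodes. In contrast, $\sigma_{\min}\to0$ as the nodes cluster at one point, and the factors proved for RKAS and REK tend to $1$.

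\subsection{The polynomial factors}
Let the rows be $(2,0)$, $(1,1)$ and $(-1,1)$, so that $p=(\frac12,\frac14,\frac14)$. Then $F_1$ is the first coordinate axis and $\mu_1=\mu_2=\frac12$. By \eqref{bellman}, $B_t=\beta_t\diag(1,\theta_t)$, where
\[
\beta_0=6,\quad\theta_0=\tfrac13,\qquad
\beta_{t+1}=\frac{\beta_t}{2}\Bigl(1-\frac1{1+\theta_t}\Bigr),\quad\theta_{t+1}=\theta_t+2 .
\]
Hence $\beta_k=\Theta(k^{-1/2}2^{-k})$. By Lemma~\ref{lem-dp}, the least expected error after $k$ steps is $\Theta(k^{1/2}2^{-k})$ if $x_*\notin F_1$, and $\Theta(k^{-1/2}2^{-k})$ if $0\ne x_*\in F_1$. So in general some power of $k$ is needed in each part of Theorem~\ref{thm-main}.

\section{Concluding remarks}

When the rows are sampled independently, the limit on what stepsizes can do for RK is combinatorial. It is set by the subspace that the sampled rows leave least often, relative to its codimension. Inconsistency plays no role in this limit, and the singular values affect only the constants. Independent sampling is essential here: if the rows could be chosen, $d$ steps along a basis of $\cR$ would reach $A^\dagger b$ exactly.

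Two questions remain open. First, the bounds in Theorem~\ref{thm-main} agree up to a constant factor when $J=q$ and $h_q=1$, but we have not determined the exact power of $k$ in general. Second, our rules rely on an expensive set-up. It would be useful to know how close to $1-\mu$ one can come within a given budget of memory and preprocessing.

\end{document}
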